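\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\der}{\,\mathrm d}

\title{Nearly Optimal Sampling via a Stratified Stochastic Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from $p_*\propto e^{-f}$ on $\R^d$, where $f$ is an average of $n$ components that are $L$-smooth, the component gradients have variance at most $\sigma^2$, and $p_*$ satisfies a log-Sobolev inequality with constant $\alpha$. Put $\kappa=L/\alpha$ and $s=\sigma^2/\alpha$. The stochastic proximal sampler of Huang et al.\ reaches total variation error $\epsilon$ with $\tO(\kappa^3d^{1/2}\sigma^2\epsilon^{-2})$ queries to component values and gradients. Later work gives $\tO(\kappa d^{1/2}(1+s/\epsilon))$. We show that the costs of conditioning and of noise add instead of multiplying, and that no fixed power of $d$ is needed. Our sampler groups the components by the size of their gradient noise and refreshes each group on its own time scale. For twice continuously differentiable components it uses
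\[
(\kappa+s)\,\Gamma^{o(1)}+\tO\big(\min\{s/\epsilon,\sqrt{ns}\}\big)
\]
queries, where $\Gamma$ is polynomial in $d,\kappa,s,1/\epsilon$ and the initial KL divergence. For $1\le s\le n$ and $d\gtrsim\log^2\kappa$, this is optimal up to the factor $\Gamma^{o(1)}$. An elementary implementation has $\tO(\kappa d^{1/2}+s)$ as its first term.
\end{abstract}

\section{Introduction}

Many sampling problems have a target $p_*\propto\exp(-f)$ with $f=\frac1n\sum_{i=1}^nf_i$, where $n$ is too large to evaluate every component at every iteration. The cost of a sampler is then the number of components it evaluates.

The proximal sampler~\cite{LST,CCSW} is a natural starting point, because it has no discretization bias. With step size $\eta$, it alternates
\begin{equation}\label{eq:ps}
Y_k\sim\N(X_k,\eta I),\qquad X_{k+1}\sim\nu_{Y_k},\qquad
\nu_y(x)\propto\exp\big(-f(x)-\|x-y\|^2/(2\eta)\big).
\end{equation}
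Under a log-Sobolev inequality (LSI) with constant $\alpha$, it mixes in $\tO(1/(\alpha\eta))$ steps.

Huang, Zou, Ma, Dong and Zhang~\cite{Huang} introduced a stochastic version, which replaces $f$ by a fresh mini-batch average at each step. Their analysis calls for about $\kappa$ steps with batches of size about $s/\epsilon^2$. Their two implementations cost $\tO(\kappa^3(d+\sigma^2)\epsilon^{-2})$ and $\tO(\kappa^3d^{1/2}\sigma^2\epsilon^{-2})$. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR} improved this to $\tO(\kappa d^{1/2}(1+s/\epsilon))$, and proved a lower bound $\Omega(s/\epsilon)$ for general stochastic gradient oracles. Exact-gradient samplers with subpolynomial dimension dependence are now available~\cite{OpenAI,Guo}. Running one of them on every mini-batch, however, still multiplies the batch size by $\kappa$.

In this paper we determine the complexity in the setting of~\cite{Huang}, up to subpolynomial factors, when $n\ge s$. Large batches are needed because of rare components with a large noise norm $\|\nabla f_i-\nabla f\|$. For smooth components this norm is a Lipschitz \emph{scalar} function. In time $\tau$ the stationary chain can move by $\sqrt{d\tau}$, but the norm changes only by about $L\sqrt\tau$. Hence a large batch can be screened once, and its few large components can be reused for a long time. Reuse creates dependence between steps, and we remove that dependence by an explicit correction. Our contributions are as follows.

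\begin{itemize}[leftmargin=*]
\item We give a framework, the stratified proximal sampler (StPS), that reduces sampling from $p_*$ to well-conditioned sampling problems involving one component each (Theorem~\ref{thm:main}). Its overhead is polylogarithmic in $d$ and in the initial divergence. The query bound holds on every run.
\item We give two implementations. With $m=\min\{s/\epsilon,\sqrt{ns}\}$, they cost $\tO(\kappa d^{1/2}+s+m)$ and $(\kappa+s)\Gamma^{o(1)}+\tO(m)$ (Theorems~\ref{thm:rej} and~\ref{thm:sub}). For constant $L,\alpha,\sigma$, the rates $d^{1/2}\epsilon^{-2}$ of~\cite{Huang} and $d^{1/2}\epsilon^{-1}$ of~\cite{CCDR} become $d^{o(1)}+\tO(\epsilon^{-1})$. The first implementation also has a bound that is polylogarithmic in $1/\epsilon$ and grows only as $\sqrt n$.
\item We prove a lower bound $\Omega(\min\{n,m\})$ in the same oracle model (Theorem~\ref{thm:lower}). Together with the $\Omega(\kappa)$ bound of Zhou and Suzuki~\cite{ZS}, it shows that the second implementation is nearly optimal in all parameters jointly.
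\end{itemize}

\section{Related Work}

We first review samplers with stochastic and with exact oracles, and then the techniques that we borrow.

\medskip\noindent\textbf{Sampling with Stochastic Oracles.}
Stochastic gradient Langevin dynamics~\cite{WT} and its variants were analyzed for non-log-concave targets in~\cite{RRT,ZXG,Das}. The closest results to ours are~\cite{Huang} and~\cite{CCDR}; see Table~\ref{tab}. The bound $\tO(\kappa d^{1/2}(1+s/\epsilon))$ of~\cite{CCDR} holds for a weaker oracle, with no values and no smoothness of individual components. For smooth components, \cite{CCDR} also obtains $\tO(n+\kappa\sqrt{nd})$ without a variance bound, improving on~\cite{LST}. Ou and Wang~\cite{OW} found the rate $\Theta(\log(1+\kappa)+s/\epsilon)$ for strongly log-concave targets in fixed dimension, with constants that depend on $d$.

\medskip\noindent\textbf{Sampling with Exact Oracles.}
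Fan, Yuan and Chen~\cite{FYC} implemented~\eqref{eq:ps} with $\tO(\kappa d^{1/2})$ queries. Subpolynomial dependence on $d$ was obtained in~\cite{OpenAI} and extended to LSI targets by Guo et al.~\cite{Guo}. We use their theorem as a black box, and the absence of a power of $d$ in Theorem~\ref{thm:sub} rests on it. Our part is a reduction that adds no such power. Zhou and Suzuki~\cite{ZS} showed that linear dependence on $\kappa$ is necessary under LSI, and that polylogarithmic dependence on $d$ is impossible.

\medskip\noindent\textbf{Techniques.}
Our acceptance test is the Poisson-product Bernoulli factory, as used in the first-order rejection sampling of~\cite{CCDR}. Comparing a proposal with a second independent draw appears in~\cite{GLL,FYC}. We control the noise norms by a discrete form of the forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ}. Hypercontractivity of the proximal sampler is due to Kook and Vempala~\cite{KV}. Lemma~\ref{lem:coins} concerns one-bit statistical queries~\cite{Feldman} and the reuse of data under adaptivity~\cite{Dwork}. Its proof uses the classical device of estimating a product with independent samples for its factors. Our lower bound adapts the two-point construction of~\cite[Proposition~4.1]{CCDR} to finite sums.

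\section{Proposed Framework}

This section fixes the setting, describes the sampler, and states its guarantee for a general inner sampler. All proofs are in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Assumptions & Oracle & Complexity\\
\midrule
SPS-SGLD~\cite{Huang} & A1--A3 & gradients & $\tO(\kappa^3(d+\sigma^2)\epsilon^{-2})$\\
SPS-MALA~\cite{Huang} & A1--A3 & values, gradients & $\tO(\kappa^3d^{1/2}\sigma^2\epsilon^{-2})$\\
\cite[Remark 5]{CCDR} & $f$ smooth, A2, A3 & gradients & $\tO(\kappa d^{1/2}(1+s/\epsilon))$\\
\cite[Section 3.4]{CCDR} & A1, A2 & gradients & $\tO(n+\kappa\sqrt{nd})$\\
\cite{Guo}, full gradients & $f\in C^2$ smooth, A2 & gradients & $n\kappa\,\Gamma^{o(1)}$\\
\midrule
Theorem~\ref{thm:rej} & A1--A3 & values, gradients & $\tO(\kappa d^{1/2}+m)$\\
Theorem~\ref{thm:sub} & A1--A3, $f_i\in C^2$ & values, gradients & $(\kappa+m)\,\Gamma^{o(1)}$\\
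Theorem~\ref{thm:lower} with~\cite{ZS} & A1--A3, $d\gtrsim\log^2\kappa$ & values, gradients & $\Omega(\kappa+m)$\\
\bottomrule
\end{tabular}
\caption{Component queries for total variation error $\epsilon$, when $1\le s\le n$. Here $m=\min\{s/\epsilon,\sqrt{ns}\}$. The cited results have their own initialization conditions.}
\label{tab}
\end{table}

\subsection{Notations and Assumptions}

We write $[n]=\{1,\dots,n\}$, and $\E_i$ for the average over $i\in[n]$. The projection of $u\in\R$ onto $[-R,R]$ is $\clip(u,R)$. The assumptions are those of~\cite{Huang}.
\begin{enumerate}[label=\textbf{[A\arabic*]},leftmargin=*]
\item Each $\nabla f_i$ is $L$-Lipschitz.
\item $\mathrm{Ent}_{p_*}(g^2)\le\frac2\alpha\E_{p_*}\|\nabla g\|^2$ for all smooth $g$.
\item $\E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\R^d$.
\end{enumerate}
The constants $L,\alpha,\sigma>0$ are known, and necessarily $\alpha\le L$. For $\epsilon\in(0,1/2]$, set
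\[
\kappa=L/\alpha,\qquad s=\sigma^2/\alpha,\qquad m=\min\{s/\epsilon,\sqrt{ns}\}.
\]
A \emph{query} chooses $(i,x)$ and receives $f_i(x)$ and $\nabla f_i(x)$. This is the access used by SPS-MALA, whose Metropolis filter evaluates the components.

The initial point has a law $p_0$ with a known bound $\KL{p_0}{p_*}\le H$, where $H\ge2$. By [A1] and [A2], the law $p_0=\N(x_0,I/L)$ allows $H=4\kappa d+\|\nabla f(x_0)\|^2/\alpha$ for any $x_0$. Thus no warm start or stationary point is needed.

The framework has one tuning parameter $\bar L\ge L+\sigma^2$. With a large universal constant $C_0$, define
\[
\Gamma=\frac{dH\bar L}{\alpha\epsilon},\qquad \Lambda=\lceil C_0\log\Gamma\rceil,\qquad\lambda=\Lambda^{-4}.
\]
The notation $\tO$ hides a fixed power of $\log\Gamma$. Let $K=2^J$ be the least power of two with $K\ge4\Lambda^8\bar L/\alpha$, and let $\eta=4/(\alpha K)$. Then
\begin{equation}\label{eq:small}
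\eta L\le\lambda^2,\qquad\eta\sigma^2\le\lambda^2.
\end{equation}

Let $\nu_y^i$ be $\nu_y$ with $f$ replaced by $f_i$. An \emph{inner sampler of cost $A\ge1$} is a routine $\mathsf{Inner}(i,y)$ that makes at most $A$ queries and has the following property:
\begin{equation}\label{eq:inner}
\sqrt\eta\,\|\nabla f_i(y)\|\le2e^{\Lambda}\quad\Longrightarrow\quad
\TV\big(\mathrm{Law}(\mathsf{Inner}(i,y)),\nu_y^i\big)\le\Lambda e^{-\Lambda}.
\end{equation}

\subsection{Stratified Proximal Sampler}

\noindent\textbf{One proximal step.}
We propose from $\nu_y^{i_*}$ for one typical component $i_*$, and correct to $\nu_y$ by tossing coins. A \emph{coin} is a $\{\pm1\}$-valued random variable. Three routines are used.
\begin{itemize}[leftmargin=*]
\item $\mathsf{Rough}(x)$ evaluates $\nabla f_i(x)$ at $8\Lambda$ independent uniform indices. It returns one of these vectors that is within $4\sigma$ of more than half of them, or $0$ if there is none. This is the usual median selection~\cite{NY}.
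\item $\mathsf{Pilot}(y)$ makes up to $\Lambda$ trials. A trial draws a uniform $i$, a point $x\gets\mathsf{Inner}(i,y)$ and $\hat g\gets\mathsf{Rough}(x)$. It returns $i$ if $\sqrt\eta\|\nabla f_i(x)-\hat g\|\le8\lambda$. If no trial succeeds, the routine returns $1$.
\item $\mathsf{Reject}$ draws a proposal $x$, tosses a $\mathrm{Poisson}(2)$ number of coins associated with $x$, and returns $x$ if all of them equal $+1$. Otherwise it repeats. It returns $0$ if it would need more than $8\Lambda$ proposals or more than $32\Lambda$ coins in total.
\end{itemize}
For a proposal $x$, we would like a coin with mean $\E_i\phi_{x,x'}(i)$, where $x'$ is a fresh draw from the proposal law and
\begin{equation}\label{eq:phi}
\phi_{x,x'}(i)=(f_i-f_{i_*})(x')-(f_i-f_{i_*})(x).
\end{equation}
The difficulty is that $\phi_{x,x'}(i)$ can be very large for rare $i$.

\medskip\noindent\textbf{Strata.}
An \emph{epoch} consists of the steps $k=0,\dots,K-1$. A \emph{block of level $j\in\{0,\dots,J\}$} is an interval of $2^j$ steps that starts at a multiple of $2^j$. Let $\hat g_k=\mathsf{Rough}(X_k)$. Every index is \emph{heavy} for a block of level $0$. An index $i$ is heavy for a block $I$ of level $j\ge1$ with first step $a$ if
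\[
\sqrt\eta\,\|\nabla f_i(X_a)-\hat g_a\|>2^{j/2}.
\]
The \emph{stratum} $\mathcal C_I$ consists of the indices that are heavy for $I$ and for no larger block containing $I$. It is determined when $I$ starts, and membership in it can be tested with at most $J$ queries. For each $k$, the strata of the $J+1$ blocks containing $k$ partition $[n]$.

On a stratum of level $j$ we clip~\eqref{eq:phi} at $R_j=1+\Lambda r_j$, where
\begin{equation}\label{eq:r}
r_j=6\cdot2^{j/2}\quad(j<J),\qquad
r_J=\min\big\{\Lambda\eta\sigma^2\sqrt K/\epsilon,\ \sigma\sqrt{\eta n}\big\}.
\end{equation}
Each block of level $j$ runs its own copy of Alg.~\ref{alg:coins}, with parameters
\[
N_j=32\Lambda2^j,\qquad b_j=\big\lceil\Lambda^4\big(N_j+\Lambda R_j\sqrt{N_j}\big)\big\rceil.
\]
That routine draws pools of indices once. It then answers a sequence of \emph{requests} $\psi\colon[n]\to\R$ with coins. Alg.~\ref{alg:main} gives the full epoch.

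\begin{algorithm}[t]
\caption{One epoch of the Stratified Proximal Sampler}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $X_0$.
\FOR{$k=0$ to $K-1$}
\STATE $\hat g_k\gets\mathsf{Rough}(X_k)$.
\FOR{each block $I$ that starts at $k$, with level $j$}
\STATE Start a copy of $\mathsf{Coins}(N_j,b_j)$ for $I$. Mark the pool entries that lie in $\mathcal C_I$.
\STATE \emph{Size test:} if some pool has more than $2^{1-j}b_j$ marked entries, return $0$.
\ENDFOR
\STATE Draw $Y_k\sim\N(X_k,\eta I)$ and set $i_*\gets\mathsf{Pilot}(Y_k)$.
\STATE Obtain $X_{k+1}$ from $\mathsf{Reject}$, with proposals from $\mathsf{Inner}(i_*,Y_k)$. To toss a coin for $x$, draw $x'\gets\mathsf{Inner}(i_*,Y_k)$ and a uniform $j\in\{0,\dots,J\}$. Send to the level-$j$ block $I\ni k$ the request
\[
\psi(i)=(J+1)\,\clip\big(\phi_{x,x'}(i),R_j\big)\,\one\{i\in\mathcal C_I\}.
\]
Only marked entries need to be evaluated.
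\ENDFOR
\STATE \textbf{Return:} $X_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Coins from reused pools: $\mathsf{Coins}(N,b)$}\label{alg:coins}
\begin{algorithmic}[1]
\STATE Draw independent pools $S_0,\dots,S_\Lambda$, each of $b$ independent uniform indices.
\STATE Set $Z^0_t=1$ for all $t$, and $Z_0^l=0$ for $1\le l\le\Lambda$.
\FOR{each request $\psi_t$, $t=1,\dots,N$}
\STATE Let $\hat\mu_t^l$ be the average of $\psi_t$ over $S_l$, and let $\delta_t^l=\hat\mu_t^l-\hat\mu_t^0$.
\STATE If $|Z_u^l|>4^{-l}$ for some $l$ and some $u<t$, set $\theta_t=\hat\mu_t^0$. Otherwise set
\[
\theta_t=\hat\mu_t^0+\frac{\sum_{l=1}^\Lambda Z_{t-1}^{l-1}\delta_t^l}{\sum_{l=0}^\Lambda Z_{t-1}^l}.
\]
\STATE If $|\hat\mu_t^0|>1/2$ or $|\theta_t|>1$, answer $+1$ to this and all later requests.
\STATE Otherwise answer with a coin $a_t$ of mean $\theta_t$. Set $c_t=a_t/(1+a_t\hat\mu_t^0)$ and
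$Z_t^l=Z_{t-1}^l+Z_{t-1}^{l-1}\delta_t^lc_t$ for $1\le l\le\Lambda$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \textup{[A1]--[A3]}, and let an inner sampler of cost $A$ be given. Run $T=\lceil\log_4(4H/\epsilon^2)\rceil$ epochs of Alg.~\ref{alg:main} from $p_0$. The output law $\hat p$ satisfies $\TV(\hat p,p_*)\le\epsilon$. On every run, the number of queries is at most
\[
\tO\Big(\frac{A\bar L}{\alpha}+\min\Big\{\frac{\sigma^2}{\alpha\epsilon},\ \sigma\sqrt{\frac n\alpha}\Big\}\Big).
\]
\end{theorem}

A block of level $j<J$ screens $\tO(2^j)$ indices. By [A3], only $\tO(1)$ of them are marked, and these are evaluated at each of its $2^j$ steps. Each such level therefore costs $\tO(K)$. The second term of the bound comes only from the top block, so it is paid once per epoch.

The following lemma justifies the reuse of pools. The \emph{ideal answer} to a request $\psi$ is a fresh coin of mean $\E_i\psi(i)$.

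\begin{lemma}\label{lem:coins}
Let $b\ge\Lambda^4(N+R\sqrt N)$. Suppose a caller sends at most $N$ requests to $\mathsf{Coins}(N,b)$, each determined by the earlier answers and by the caller's own independent randomness. Suppose that every request satisfies $|\psi_t|\le R$ and $\E_i\psi_t(i)^2\le1/16$. Then the joint law of the caller's randomness and the answers is within $e^{-\Lambda}$, in total variation, of the law obtained with ideal answers.
\end{lemma}

The remaining error comes from clipping. Below the top level, clipping matters only in blocks where some noise norms grow unusually fast. Far from equilibrium there may be many such blocks. We show that their expected number is controlled by the current KL divergence, and that each adds little error. As a result, every epoch contracts the KL divergence (Lemma~\ref{lem:epoch}).

\section{Implementations of StPS}

It remains to sample from $\nu_y^i$. This law is strongly log-concave with condition number at most $3$, and its exact gradient costs one query.

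\subsection{Rejection Inner Sampler}

When $\eta Ld^{1/2}$ is small, a Gaussian centered near the mode of $\nu_y^i$ is a good proposal~\cite{FYC,CCDR}. This gives $A=\mathcal O(\Lambda)$.

\begin{theorem}\label{thm:rej}
Assume \textup{[A1]--[A3]} and take $\bar L=Ld^{1/2}+\sigma^2$. With the inner sampler of Appendix~\ref{app:impl}, StPS has total variation error at most $\epsilon$ and makes
\[
\tO\big(\kappa d^{1/2}+s+\min\{s/\epsilon,\sqrt{ns}\}\big)
\]
queries.
\end{theorem}

For constant $L$ and $\alpha$, this is $\tO(d^{1/2}+\epsilon^{-1})$ when $\sigma^2=\Theta(1)$, and $\tO(d\epsilon^{-1})$ when $\sigma^2=\Theta(d)$. The best bounds of~\cite{Huang} in these two cases are $\tO(d^{1/2}\epsilon^{-2})$ and $\tO(d\epsilon^{-2})$.

\subsection{Subpolynomial Inner Sampler}

The sampler of~\cite{Guo} allows a step size that depends on $d$ only through logarithms.

\begin{theorem}\label{thm:sub}
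Assume \textup{[A1]--[A3]} and $f_i\in C^2$ for all $i$. Take $\bar L=L+\sigma^2$, so that $\Gamma=dH(\kappa+s)/\epsilon$. For every $\gamma>0$ there are an inner sampler and a constant $C_\gamma$, depending only on $\gamma$, such that StPS has total variation error at most $\epsilon$ and makes at most
\[
C_\gamma(\kappa+s)\,\Gamma^\gamma+\tO\big(\min\{s/\epsilon,\sqrt{ns}\}\big)
\]
queries.
\end{theorem}

We abbreviate a factor $C_\gamma\Gamma^\gamma$, available for every $\gamma>0$, by $\Gamma^{o(1)}$.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $d,n\ge1$, $L\ge\alpha$, $s\ge1$ and $\epsilon\le1/12$. Suppose an algorithm has total variation error at most $\epsilon$ on every instance with quadratic components that satisfies \textup{[A1]--[A3]} and $\KL{\N(0,I/\alpha)}{p_*}\le1/2$. Then on some such instance its expected number of queries is $\Omega(\min\{n,\sqrt{ns},s/\epsilon\})$.
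\end{theorem}

Zhou and Suzuki~\cite[Theorems 2 and 9]{ZS} prove that, for $d\gtrsim\log^2\kappa$, sampling smooth LSI targets to error $1/10$ takes $\Omega(\kappa)$ value and gradient queries. This holds even from a known Gaussian $p_0$ with $p_0\le4p_*$. Their instances belong to our class when all components are taken equal. If $s\le n$, then $s\le m\le n$. Hence, for $1\le s\le n$, $\epsilon\le1/12$ and $d\gtrsim\log^2\kappa$, the minimax complexity lies between $\Omega(\kappa+m)$ and $(\kappa+m)\Gamma^{o(1)}$.

\section{Conclusion}

For smooth components with bounded gradient variance, sampling under LSI has complexity $\kappa+\min\{s/\epsilon,\sqrt{ns}\}$ up to subpolynomial factors, in the range above. These are results about query counts. The logarithmic factors are large, and we make no claim about practical performance. We do not claim optimality for $n<s$, where the variance-free bounds of Table~\ref{tab} can be smaller. Our algorithm uses component values, and we leave open whether gradients alone suffice for Theorem~\ref{thm:sub}.

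\appendix

\section{Additional Notations and Standard Facts}

The letter $C$ denotes universal constants that do not depend on $C_0$. We have $\Lambda\ge C_0$, $\Gamma\le e^{\Lambda/C_0}$ and $K\le8\Lambda^8\Gamma$. By taking $C_0$ large, we may therefore assume that $\Lambda$ exceeds any such constant, that $J+1\le\Lambda$ and $T\le\Lambda$, and that
\begin{equation}\label{eq:neg}
\Lambda^CK\Gamma e^{-\Lambda}\le\epsilon^2/100.
\end{equation}
We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for the Euclidean norm. Define
\[
h_i(x)=\sqrt\eta\,\|\nabla f_i(x)-\nabla f(x)\|,\qquad\bar h_i(y)=\int h_i\der\nu_y.
\]
Each $h_i$ is $2L\sqrt\eta$-Lipschitz. By [A3] and Jensen's inequality,
\begin{equation}\label{eq:var}
\E_ih_i(x)^2\le\eta\sigma^2\le\lambda^2,\qquad\E_i\bar h_i(y)^2\le\eta\sigma^2,\qquad\bar h_i(y)\le\sigma\sqrt{\eta n}.
\end{equation}

Let $q$ be $\nu_y$, $\nu_y^i$ or $\N(y,\eta I)$. It is $(2\eta)^{-1}$-strongly log-concave, and so satisfies LSI with that constant. The following consequences are standard~\cite{BGL}; the last is from~\cite{AS}. For a law $q'$, an $\ell$-Lipschitz function $h$, a locally Lipschitz function $u$ and $p\ge2$,
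\begin{gather}
\KL{q'}q\le\eta\,\E_{q'}\|\nabla\log(q'/q)\|^2,\qquad|\E_{q'}h-\E_qh|\le2\ell\sqrt{\eta\,\KL{q'}q},\label{eq:lsi}\\
\E_qe^{t(h-\E_qh)}\le e^{\eta\ell^2t^2},\qquad\|u-\E_qu\|_{L^p(q)}\le C\sqrt{\eta p}\,\|\nabla u\|_{L^p(q)}.\label{eq:AS}
\end{gather}
With~\eqref{eq:small}, these give
\begin{equation}\label{eq:conc}
\E_qe^{t(h_i-\E_qh_i)}\le e^{4\lambda^4t^2}\quad(t\in\R),\qquad\|h_i\|_{L^p(q)}\le\E_qh_i+C\lambda^2\sqrt p.
\end{equation}

We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_Qu-\log\E_Pe^u\le\KL QP.
\end{equation}
On $\R^d$, the supremum of the left side over bounded continuous $u$ equals the right side.

Finally, let $V_1,\dots,V_b$ be i.i.d.\ centered random vectors with $\|V_1\|\le B$ and $\E\|V_1\|^2\le v$. The vector Bernstein inequality~\cite{Pin} states that
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\frac1b\sum_{u=1}^bV_u\Big\|>r\Big)\le2\exp\Big(-\frac{br^2}{2v+2Br/3}\Big).
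\end{equation}

\section{Lemmas for the StPS Framework}

\subsection{Coins from Reused Pools}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Fix the caller's randomness, and pad with zero requests to length $N$. For $a\in\{\pm1\}^N$, the mean $\mu_t=\E_i\psi_t(i)$ is then a function of $a_1,\dots,a_{t-1}$, and $|\mu_t|\le1/4$. Call a sequence with this kind of dependence \emph{predictable}. For a predictable $\theta$ with values in $[-1,1]$, put
\[
P_\theta(a)=\prod_{t=1}^N\frac{1+a_t\theta_t}2.
\]
The ideal law is $P_\mu$. Under $P_\mu$, the $t$-th factor of $P_\theta/P_\mu$ has conditional second moment $1+(\theta_t-\mu_t)^2/(1-\mu_t^2)$. Dividing $(P_\theta/P_\mu)^2$ by the product of these moments gives a variable of mean one. Hence
\begin{equation}\label{eq:chi}
\|\theta-\mu\|\le r\text{ for all }a\quad\Longrightarrow\quad\E_{P_\mu}(P_\theta/P_\mu)^2\le e^{2r^2}.
\end{equation}

\paragraph{Truncating the pool errors.}
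Put $\rho=1/\Lambda$ and $\zeta^l=\hat\mu^l-\mu\in\R^N$. For fixed $a$, the vector $\zeta^l$ is an average of $b$ i.i.d.\ centered vectors with norm at most $2R\sqrt N$ and second moment at most $N$. By~\eqref{eq:bern},
\begin{equation}\label{eq:pool}
\Pr(\|\zeta^l\|>\rho)\le2e^{-\Lambda^2/2},\qquad\E\|\zeta^l\|^2\le1.
\end{equation}
Define
\[
\tilde\mu_t^l=\mu_t+\zeta_t^l\,\one\Big\{\sum_{u\le t}(\zeta_u^l)^2\le\rho^2\Big\}.
\]
Given $S_l$, this sequence is predictable, and $\|\tilde\mu^l-\mu\|\le\rho$ always. Let $\bar\mu$ be its expectation over $S_l$ at fixed $a$; this does not depend on $l$. By~\eqref{eq:pool},
\[
\|\bar\mu-\mu\|\le\E\big[\|\zeta^l\|\one\{\|\zeta^l\|>\rho\}\big]\le2e^{-\Lambda^2/4}.
\]
So~\eqref{eq:chi} gives $\TV(P_{\bar\mu},P_\mu)\le Ce^{-\Lambda^2/4}$. Also $\|\bar\mu-\mu\|\le\rho$.

Consider the modified routine that uses $\tilde\mu^l$ in place of $\hat\mu^l$. From now on, $\delta,c,Z,\theta$ refer to this routine. Put $Z_t=\sum_{l=0}^\Lambda Z_t^l$, and let $\tau$ be the first $t$ at which $|Z_t^l|>4^{-l}$ for some $l$. We have $\|\delta^l\|\le2\rho$, $|\tilde\mu^0_t|\le1/2$ and $|c_t|\le2$. For $t\le\tau$ we have $Z_{t-1}\ge2/3$. Therefore
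\[
\|\theta-\mu\|\le\rho+\frac32\sum_{l\ge1}4^{1-l}\cdot2\rho=5\rho,
\]
and the modified routine never takes the default answer $+1$.

The original and the modified routine give equal probability to every pair (pools, $a$) at which no truncation occurs. Suppose first that $a\sim P_\mu$ is independent of the pools. By~\eqref{eq:pool}, truncation then has probability at most $2(\Lambda+1)e^{-\Lambda^2/2}$. By~\eqref{eq:chi} and Cauchy--Schwarz, its probability under the modified routine is at most $C\Lambda e^{-\Lambda^2/4}$. It remains to compare the law of the modified answers with $P_{\bar\mu}$.

\paragraph{The law given the pools.}
Fix the pools and write $P_0=P_{\tilde\mu^0}$. Under $P_0$, each $c_t$ has conditional mean zero, so each $Z^l$ is a martingale. For $t\le\tau$, the definitions of $\theta_t$ and $Z_t$ give
\[
\frac{1+a_t\tilde\mu_t^0}2\cdot\frac{Z_t}{Z_{t-1}}=\frac{1+a_t\theta_t}2.
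\]
For $t>\tau$ we have $\theta_t=\tilde\mu^0_t$. Hence the modified answers have law $P_0(a)Z_{N\wedge\tau}(a)$.

By Doob's inequality and the orthogonality of increments, in $L^2(P_0)$,
\[
\big\|\max_t|Z_t^l|\big\|_2\le2\|Z_N^l\|_2\le8\rho\,\big\|\max_t|Z_t^{l-1}|\big\|_2.
\]
By induction,
\begin{equation}\label{eq:chaos}
\big\|\max_t|Z_t^l|\big\|_2\le(8\rho)^l.
\end{equation}
The increments of $Z^l_{t\wedge\tau}$ have the predictable bounds $2\cdot4^{1-l}|\delta_t^l|$. The squares of these bounds sum to at most $(16\rho\,4^{-l})^2$. Azuma's maximal inequality gives $P_0(\tau\le N)\le2\Lambda e^{-\Lambda^2/512}$. With~\eqref{eq:chaos} and Cauchy--Schwarz,
\[
\E_{P_0}|Z_N-Z_{N\wedge\tau}|\le C\Lambda e^{-\Lambda^2/1024}.
\]

\paragraph{Averaging over the pools.}
Unrolling the recursion gives
\[
Z_N^l=\sum_{t_1<\dots<t_l}\ \prod_{u=1}^l\delta_{t_u}^uc_{t_u}.
\]
Fix $a$ and $S_0$. The factors of each product depend on different pools, and $\delta_t^u$ has mean $\bar\delta_t=\bar\mu_t-\tilde\mu_t^0$. So the mean $\bar Z^l$ of $Z_N^l$ is the $l$-th elementary symmetric polynomial in $\bar\delta_1c_1,\dots,\bar\delta_Nc_N$. Define $\bar Z^l$ by this polynomial for every $l\ge0$. Then
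\[
\sum_{l\ge0}\bar Z^l=\prod_t(1+\bar\delta_tc_t)=\frac{P_{\bar\mu}(a)}{P_0(a)}.
\]
The sequence $\bar\delta$ is predictable and $\|\bar\delta\|\le2\rho$. The proof of~\eqref{eq:chaos} thus gives $\|\bar Z^l\|_{L^2(P_0)}\le(8\rho)^l$. The terms with $l>\Lambda$ have total $L^1(P_0)$ norm at most $(8/\Lambda)^\Lambda$.

All the errors together are at most $C\Lambda e^{-\Lambda^2/1024}+(8/\Lambda)^\Lambda\le e^{-\Lambda}$.
\end{proof}

\subsection{One Proximal Step}

In this subsection, $\mathsf{Inner}(i,y)$ is an exact draw from $\nu_y^i$. Call an estimate $\hat g$ of $\nabla f(x)$ \emph{accurate} if $\sqrt\eta\|\hat g-\nabla f(x)\|\le6\lambda$. Call $i$ \emph{good for $y$} if $\int h_i\der\nu_y^i\le15\lambda$.

\begin{lemma}\label{lem:pilot}
$\mathsf{Rough}(x)$ is accurate with probability at least $1-e^{-\Lambda}$. The index $\mathsf{Pilot}(y)$ is good for $y$ with probability at least $1-3\Lambda e^{-\Lambda}$.
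\end{lemma}

\begin{proof}
Each sampled gradient is within $2\sigma$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. In that case each of these vectors is eligible for return. Any two majorities intersect, so every eligible vector is within $6\sigma$ of $\nabla f(x)$.

Now consider one trial of $\mathsf{Pilot}$. By~\eqref{eq:lsi} and~\eqref{eq:var}, $\E_i\KL{\nu_y}{\nu_y^i}\le\lambda^2$. So the pair $(i,x)$ is within total variation $\lambda$ of an independent pair with $x\sim\nu_y$. For that pair, $h_i(x)\le2\lambda$ with probability at least $3/4$. The trial therefore succeeds with probability at least $3/4-\lambda-e^{-\Lambda}\ge2/3$, and all trials fail with probability at most $3^{-\Lambda}$.

A successful trial with an accurate $\hat g$ has $h_i(x)\le14\lambda$. If $i$ is not good, \eqref{eq:conc} bounds the probability of this inequality by $e^{-1/(16\lambda^2)}\le e^{-\Lambda}$. A union bound over the trials finishes the proof.
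\end{proof}

\begin{lemma}\label{lem:reject}
Let $\nu\propto qe^w$, where $\|w\|_{L^p(q)}\le p/100$ for all $p\ge2$. Run $\mathsf{Reject}$ with proposals from $q$. Suppose the coins for a proposal $x$ are conditionally independent with mean $\hat w(x)$, and that
\[
\big\|(|\hat w-w|-\beta)_+\big\|_{L^2(q)}\le\delta
\]
for some $\beta\ge0$. Then the output law is within total variation $13\delta+2e^{-\Lambda}$ of a law $\tilde\nu$ with $\KL{\tilde\nu}\nu\le\beta^2/2$.
\end{lemma}

\begin{proof}
By the Poisson generating function, $x$ is accepted with probability $e^{\hat w(x)-1}\ge e^{-2}$. Without the two caps, the output law is proportional to $qe^{\hat w}$. The caps matter with probability at most
\[
(1-e^{-2})^{8\Lambda}+\Pr(\mathrm{Poisson}(16\Lambda)>32\Lambda)\le2e^{-\Lambda}.
\]

Let $\Delta=\clip(\hat w-w,\beta)$ and $\nu^{(t)}\propto\nu e^{t\Delta}$, and take $\tilde\nu=\nu^{(1)}$. Then
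\[
\KL{\tilde\nu}\nu=\int_0^1t\,\mathrm{Var}_{\nu^{(t)}}(\Delta)\der t\le\beta^2/2.
\]
Since $w+\Delta$ lies between $w$ and $\hat w$,
\[
|e^{\hat w}-e^{w+\Delta}|\le(e+e^w)(|\hat w-w|-\beta)_+.
\]
Expanding the exponential in its series gives $\|e^w\|_{L^2(q)}\le2$. Also $\E_qe^{\hat w}\ge1/e$. So the two normalized laws are within total variation $e(e+2)\delta\le13\delta$.
\end{proof}

Call $\phi\colon[n]\to\R$ \emph{admissible} if $\E_i\phi(i)^2\le\Lambda^{-4}$. An \emph{ideal step} is the execution of $\mathsf{Pilot}$ and $\mathsf{Reject}$ in Alg.~\ref{alg:main} with three changes: inner draws are exact, an inadmissible $\phi_{x,x'}$ is replaced by $0$, and requests receive ideal answers.

Let $j_k(i)$ be the level of the stratum that contains $i$ at step $k$. Define
\begin{equation}\label{eq:beta}
\beta_k=\sum_{j=0}^J\beta_{k,j},\qquad
\beta_{k,j}=\Lambda\,\E_i\big[(\bar h_i(Y_k)-r_j)_+\one\{j_k(i)=j\}\big].
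\end{equation}

\begin{lemma}\label{lem:step}
Fix $Y_k=y$ and the strata at step $k$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $i_*$ is good for $y$ and $x,x'\sim\nu_y^{i_*}$ are independent, then $\phi_{x,x'}$ is inadmissible with probability at most $e^{-4\Lambda}$.
\item The output of an ideal step is within total variation $4\Lambda e^{-\Lambda}$ of a law $\tilde\nu$ with $\KL{\tilde\nu}{\nu_y}\le\beta_k^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a good $i_*$. Write $q=\nu_y^{i_*}$, $\bar h_i=\bar h_i(y)$ and $\phi=\phi_{x,x'}$. By~\eqref{eq:lsi} and~\eqref{eq:conc},
\[
\KL q{\nu_y}\le\E_qh_{i_*}^2\le C\lambda^2,\qquad\text{so}\qquad\E_qh_i\le\bar h_i+\lambda\quad\text{for every }i.
\]
We have $\sqrt\eta\|\nabla(f_i-f_{i_*})\|\le h_i+h_{i_*}$. Hence~\eqref{eq:AS} and~\eqref{eq:conc} give, under $q\otimes q$,
\begin{equation}\label{eq:mom}
\|\phi(i)\|_p\le C\sqrt p\,(\bar h_i+\lambda+\lambda^2\sqrt p),\qquad p\ge2.
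\end{equation}
Put $u_i=\Lambda(\bar h_i+\lambda)$. By~\eqref{eq:mom} and~\eqref{eq:var},
\[
\|\phi(i)\|_\Lambda\le e^{-4}u_i,\qquad\E_iu_i^2\le4\Lambda^2\lambda^2\le\Lambda^{-4}.
\]
Minkowski's inequality gives $\|\E_i\phi(i)^2\|_{\Lambda/2}\le e^{-8}\Lambda^{-4}$. Markov's inequality now proves (a).

For (b), set $w(x)=\E_{x'}\E_i\phi(i)$. This equals $-(f-f_{i_*})(x)$ plus a constant, so $\nu_y\propto qe^w$. By~\eqref{eq:mom},
\[
\|w\|_p\le\|\E_i\phi(i)\|_p\le C\lambda p.
\]
Given $x,x'$ with $\phi$ admissible, the coin has mean $\E_i\clip(\phi(i),R_{j_k(i)})$, because the strata partition $[n]$. If $\phi$ is inadmissible, the coin has mean $0$. In both cases its mean differs from $\E_i\phi(i)$ by at most
\[
\E_i(u_i-R_{j_k(i)})_++\E_i(|\phi(i)|-u_i)_++|\E_i\phi(i)|\,\one\{\phi\text{ inadmissible}\}.
\]
The first term is at most $\beta_k$, since $\Lambda\lambda\le1$. For the second term,
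\[
\|(|\phi(i)|-u_i)_+\|_2^2\le u_i^{2-\Lambda}\|\phi(i)\|_\Lambda^\Lambda\le e^{-4\Lambda}u_i^2,
\]
so its $L^2$ norm is at most $e^{-\Lambda}$. By (a) and H\"older's inequality, the third term has $L^2$ norm at most $e^{-\Lambda}\|\E_i\phi(i)\|_4\le e^{-\Lambda}$.

Each coin uses a fresh $x'$. Averaging over $x'$, we see that Lemma~\ref{lem:reject} applies with $\beta=\beta_k$ and $\delta=2e^{-\Lambda}$. Finally, mix the resulting laws over the pilot, conditioned on its being good. The number $\beta_k$ does not depend on the pilot. Convexity of KL divergence and Lemma~\ref{lem:pilot} therefore prove (b).
\end{proof}

\subsection{One Epoch}

Let $P_\mu$ be the law of $(X_0,Y_0,\dots,Y_{K-1},X_K)$ under the exact chain~\eqref{eq:ps} with $X_0\sim\mu$. Write $P_*=P_{p_*}$.

\begin{lemma}\label{lem:hyper}
Let $Q$ be any law on such paths, with initial law $\mu$ and final law $\mu'$. Then
\[
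\KL{\mu'}{p_*}\le2\,\KL Q{P_\mu}+\tfrac18\KL\mu{p_*}.
\]
\end{lemma}

\begin{proof}
We first recall hypercontractivity~\cite{KV}, including the computation in order to fix constants. Let $g$ be continuous and bounded between positive constants. Put $\pi_t=p_**\N(0,tI)$ and $g_t=((gp_*)*\N(0,tI))/\pi_t$. The law $\pi_t$ satisfies LSI with constant $\alpha_t=\alpha/(1+\alpha t)$; see~\cite{CCSW}.

Fix $p\ge2$ and let $r=r(t)=1+(p-1)(1+\alpha t)$, so that $r'=\alpha_t(r-1)$. Both $\pi_t$ and $g_t\pi_t$ solve the heat equation. Integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\log\|g_t\|_{L^r(\pi_t)}
=\frac1{\E_{\pi_t}g_t^r}\Big(\frac{r'}{r^2}\mathrm{Ent}_{\pi_t}(g_t^r)-\frac{r-1}2\E_{\pi_t}\big[g_t^{r-2}\|\nabla g_t\|^2\big]\Big).
\]
This is nonpositive by the LSI applied to $g_t^{r/2}$.

Let $\mathsf P$ be the transition operator of~\eqref{eq:ps}, so that $\mathsf Pg(x)=\E[g_\eta(Y_0)\mid X_0=x]$. By Jensen's inequality, $\|\mathsf Pg\|_{L^{r(\eta)}(p_*)}\le\|g\|_{L^p(p_*)}$. Each step thus multiplies $p-1$ by $1+\alpha\eta$. Since $(1+4/K)^K\ge16$, we obtain $\|\mathsf P^Kg\|_{L^{16}(p_*)}\le\|g\|_{L^2(p_*)}$.

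Now let $u$ be bounded and continuous. Apply~\eqref{eq:DV} conditionally on $X_0$, and then to the law of $X_0$:
\begin{align*}
\E_{\mu'}u&\le\KL Q{P_\mu}+\E_\mu\log\mathsf P^Ke^u\\
&\le\KL Q{P_\mu}+\tfrac1{16}\KL\mu{p_*}+\tfrac1{16}\log\E_{p_*}(\mathsf P^Ke^u)^{16}\\
&\le\KL Q{P_\mu}+\tfrac1{16}\KL\mu{p_*}+\tfrac12\log\E_{p_*}e^{2u}.
\end{align*}
Multiply by $2$, move the last term to the left, and take the supremum over $u$.
\end{proof}

On any path, define
\[
F_t(i)=h_i(X_{t+1})-\bar h_i(Y_t),\qquad B_t(i)=h_i(X_t)-\bar h_i(Y_t).
\]
For $a\le k$, telescoping gives
\begin{equation}\label{eq:LZ}
\bar h_i(Y_k)-h_i(X_a)=\sum_{t=a}^{k-1}F_t(i)-\sum_{t=a}^kB_t(i).
\end{equation}
Call $i$ \emph{forward-erratic} in a block $I$ if the sum of $F_t(i)$ over some subinterval of $I$ exceeds $\sqrt{|I|}$ in absolute value. Call $I$ \emph{forward-bad} if more than an $e^{-2\Lambda}$ fraction of the indices are forward-erratic in it. Define the backward notions in the same way using $B_t(i)$. A block is \emph{bad} if it is forward-bad or backward-bad. Let $U_j$ be the number of bad blocks of level $j$.

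\begin{lemma}\label{lem:bad}
For each level $j$, $\log\E_{P_*}e^{U_j}\le8Ke^{-2\Lambda}$.
\end{lemma}

\begin{proof}
Given the path up to $Y_t$, the point $X_{t+1}$ has law $\nu_{Y_t}$. So the $F_t(i)$ are martingale differences that obey the exponential bound in~\eqref{eq:conc}. If $i$ is forward-erratic in $I$, then some partial sum from the start of $I$ exceeds $\sqrt{|I|}/2$ in absolute value. Given the path up to $X_{\min I}$, this has probability at most $2e^{-1/(64\lambda^4)}\le e^{-4\Lambda}$.

Average over $i$ and apply Markov's inequality. The conditional probability that $I$ is forward-bad is then at most $e^{-2\Lambda}$. Conditioning successively on the blocks of level $j$, we find that the number $U_j^+$ of forward-bad blocks satisfies
\[
\E_{P_*}e^{2U_j^+}\le(1+8e^{-2\Lambda})^K.
\]
The law $P_*$ is invariant under reversal of the path. Reversal exchanges $F$ and $B$, and permutes the blocks of each level. The same bound therefore holds for the number $U_j^-$ of backward-bad blocks. Since $U_j\le U_j^++U_j^-$, Cauchy--Schwarz finishes the proof.
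\end{proof}

A \emph{reference epoch} generates the following at each step $k$. It draws $\hat g_k$ by $\mathsf{Rough}(X_k)$, and replaces it by $\nabla f(X_k)$ if it is inaccurate. It draws $Y_k\sim\N(X_k,\eta I)$. It then draws $X_{k+1}$ from the law $\tilde\nu$ of Lemma~\ref{lem:step}(b).

\begin{lemma}\label{lem:epoch}
If a reference epoch starts from $\mu$ and has output law $\mu'$, then
\[
\KL{\mu'}{p_*}\le\tfrac14\KL\mu{p_*}+\tfrac16\epsilon^2.
\]
The law $Q$ of its $(X,Y)$-path satisfies $\KL Q{P_*}\le\frac{17}{16}\KL\mu{p_*}+\epsilon^2/12$.
\end{lemma}

\begin{proof}
We may assume that $\KL\mu{p_*}$ is finite. Put $D=\KL Q{P_\mu}$. Let the exact chain also generate the $\hat g_k$, by the same rule, and ignore them. The chain rule, data processing and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:D}
D\le\frac12\E_Q\sum_k\beta_k^2\le\E_Q\sum_k\Big(\beta_{k,J}^2+J\sum_{j<J}\beta_{k,j}^2\Big),
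\end{equation}
where $\E_Q$ also averages over the $\hat g_k$. From $(u-r)_+\le u^2/(4r)$ and~\eqref{eq:var}, we always have
\begin{equation}\label{eq:crude}
\beta_{k,j}\le\Lambda\eta\sigma^2/(4r_j).
\end{equation}
In particular, $D$ is finite.

\paragraph{The top level.}
If $r_J$ is the first term of the minimum in~\eqref{eq:r}, then~\eqref{eq:crude} gives $\beta_{k,J}\le\epsilon/(4\sqrt K)$. If it is the second term, then $\beta_{k,J}=0$ by~\eqref{eq:var}. In both cases $\sum_k\beta_{k,J}^2\le\epsilon^2/16$.

\paragraph{The lower levels.}
Let $j<J$. Let $I$ be a block of level $j+1$ with first step $a$, and let $k\in I$. An index with $j_k(i)=j$ is not heavy for $I$. Since $\hat g_a$ is accurate,
\[
h_i(X_a)\le\sqrt{|I|}+6\lambda\le2\sqrt{|I|}.
\]
If this index is not erratic in $I$ in either direction, then~\eqref{eq:LZ} gives $\bar h_i(Y_k)\le4\sqrt{|I|}\le r_j$. So only erratic indices contribute to $\beta_{k,j}$.

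If $I$ is not bad, Cauchy--Schwarz gives $\beta_{k,j}\le\Lambda\lambda\sqrt2\,e^{-\Lambda}\le e^{-\Lambda}$. If $I$ is bad, \eqref{eq:crude} gives $\sum_{k\in I}\beta_{k,j}^2\le\Lambda^2\lambda^4=\Lambda^{-14}$. Thus, on every path,
\[
\sum_k\beta_{k,j}^2\le Ke^{-2\Lambda}+\Lambda^{-14}U_{j+1}.
\]

\paragraph{Closing the estimate.}
The chain rule gives $\KL Q{P_*}=D+\KL\mu{p_*}$. By~\eqref{eq:DV} and Lemma~\ref{lem:bad},
\[
\E_QU_{j+1}\le D+\KL\mu{p_*}+8Ke^{-2\Lambda}.
\]
Substituting these bounds in~\eqref{eq:D} and using $J\le\Lambda$, we get
\[
D\le\frac{\epsilon^2}{16}+2\Lambda^2Ke^{-2\Lambda}+\Lambda^{-12}\big(D+\KL\mu{p_*}\big).
\]
By~\eqref{eq:neg}, this yields $D\le\epsilon^2/12+\KL\mu{p_*}/16$. The second claim follows at once, and the first follows from Lemma~\ref{lem:hyper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Error control.}
We compare five processes, each run for $T$ epochs.
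\begin{enumerate}[label=(\arabic*),nosep]
\item The algorithm.
\item Process (1) with exact inner draws.
\item Process (2) with three changes: each inaccurate $\hat g_k$ is replaced by $\nabla f(X_k)$, each inadmissible $\phi$ is replaced by $0$, and the size test is dropped.
\item Process (3) with ideal answers to all requests.
\item A sequence of reference epochs.
\end{enumerate}
By Lemma~\ref{lem:epoch}, the output of (5) has KL divergence at most $4^{-T}H+2\epsilon^2/9\le\epsilon^2/2$ from $p_*$. By Pinsker's inequality, it is within total variation $\epsilon/2$ of $p_*$. We now bound the distances between the laws of the $(X,Y)$-paths.

\emph{Processes (4) and (5).} Lemma~\ref{lem:step}(b) bounds their distance by $4TK\Lambda e^{-\Lambda}$.

\emph{Processes (3) and (4).} Replace the copies of $\mathsf{Coins}$ by ideal answers, one copy at a time. For the copy being replaced, the rest of the process is a caller in the sense of Lemma~\ref{lem:coins}. Indeed, without the size test, the rest of the process sees that copy only through its answers. A copy of level $j$ receives at most $N_j$ requests, each with $|\psi|\le\Lambda R_j$ and $\E_i\psi(i)^2\le\Lambda^{-2}$. There are fewer than $2TK$ copies, so the distance is at most $2TKe^{-\Lambda}$.

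\emph{Processes (2) and (3).} They agree until one of the three changes takes effect. We bound the probability of this in (3).
\begin{itemize}[leftmargin=*]
\item An inaccurate $\hat g_k$ has probability at most $e^{-\Lambda}$ per step.
\item Given the pilot, draw the $8\Lambda$ proposals and the $32\Lambda$ points $x'$ of a step in advance. By Lemmas~\ref{lem:pilot} and~\ref{lem:step}(a), the probability that some pair is inadmissible is at most $3\Lambda e^{-\Lambda}+256\Lambda^2e^{-4\Lambda}$.
\item Let $I$ have level $j\ge1$ and first step $a$. Every $i\in\mathcal C_I$ has $h_i(X_a)\ge2^{j/2}/2$. By~\eqref{eq:var}, $|\mathcal C_I|/n\le2^{-j}$, and this also holds for $j=0$. The pools are drawn after $\mathcal C_I$ is determined. By Chernoff's bound, a pool fails the size test with probability at most $\exp(-2^{-j}b_j/3)\le e^{-\Lambda}$.
\end{itemize}
Altogether, (2) and (5) are within distance $\Lambda^CKe^{-\Lambda}$.

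\emph{Processes (1) and (2).} There are at most $41\Lambda TK$ inner calls. We couple the two processes call by call, as long as the premise of~\eqref{eq:inner} holds. It remains to show that in (2) this premise rarely fails.

Each inner call uses an index drawn in $\mathsf{Pilot}$, unless all trials fail, which has probability at most $3^{-\Lambda}$ per step. Each drawn index is uniform and independent of $Y_k$. So it has $h_i(Y_k)>e^\Lambda$ with probability at most $e^{-2\Lambda}$.

Next we bound $\nabla f(Y_k)$ in (5). By Lemma~\ref{lem:epoch}, every epoch starts within KL divergence $H$ of $p_*$, and so has $\KL Q{P_*}\le2H$. Under $P_*$, the law of $Y_k$ satisfies LSI with constant $\alpha/2$. Also $\E_{p_*}\|\nabla f\|^2\le Ld$ by~\cite[Lemma 11]{VW}. The transport inequality for Lipschitz functions gives
\[
\sqrt\eta\,\E_Q\|\nabla f(Y_k)\|\le\sqrt\eta\big(\sqrt{Ld}+L\sqrt{\eta d}+L\sqrt{8H/\alpha}\big)\le5\Gamma.
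\]
So in (5), $\sqrt\eta\|\nabla f(Y_k)\|$ exceeds $e^\Lambda$ at some step with probability at most $5TK\Gamma e^{-\Lambda}$. This bound transfers to (2) at the cost of the distance between (2) and (5). Outside these events, $\sqrt\eta\|\nabla f_i(Y_k)\|\le2e^\Lambda$ at every call.

Hence (1) and (5) are within distance $\Lambda^CK\Gamma e^{-\Lambda}$. By~\eqref{eq:neg}, this is at most $\epsilon/2$, which proves the error bound.

\paragraph{Query count.}
Apart from the pools, a step costs $\mathcal O(\Lambda A+\Lambda^2)$ queries. A block of level $j$ spends at most $(\Lambda+1)b_jJ$ queries on marking. If it passes the size test, its requests cost at most
\[
2N_j(\Lambda+1)2^{1-j}b_j=\mathcal O(\Lambda^2b_j)
\]
further queries. For $j<J$ there are $K2^{-j}$ blocks, and $b_j\le\Lambda^C2^j$. For the top block, $\eta K=4/\alpha$ gives
\[
b_J\le\Lambda^C(K+r_J\sqrt K),\qquad r_J\sqrt K=\min\{4\Lambda s/\epsilon,\ 2\sqrt{ns}\}.
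\]
Sum over the levels and the epochs, and use $K\le8\Lambda^8\bar L/\alpha$. The total is at most $\Lambda^C(A\bar L/\alpha+m)$. \qed

\section{Theorems for the Two Implementations}\label{app:impl}

Both inner samplers begin with $\Lambda$ iterations of $\hat x\gets y-\eta\nabla f_i(\hat x)$, started at $y$. This map is an $\eta L$-contraction. Under the premise of~\eqref{eq:inner}, the result satisfies
\begin{equation}\label{eq:mode}
\sqrt\eta\,\big\|\nabla f_i(\hat x)+(\hat x-y)/\eta\big\|\le(\eta L)^\Lambda\cdot2e^\Lambda\le\lambda.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
Put $q=\N(\hat x,\eta I)$ and $g(x)=f_i(x)+\langle\hat x-y,x\rangle/\eta$, so that $\nu_y^i\propto qe^{-g}$. The inner sampler runs $\mathsf{Reject}$ with proposals from $q$. A coin for $x$ draws a fresh $x'\sim q$ and has mean $\clip(W,1)$, where $W=g(x')-g(x)$. The cost is $A=\mathcal O(\Lambda)$.

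By~\eqref{eq:mode}, $\sqrt\eta\|\nabla g(x)\|\le\lambda+\sqrt\eta L\|x-\hat x\|$. The choice of $\bar L$ gives $\eta Ld^{1/2}\le\lambda^2$. Hence~\eqref{eq:AS} gives $\|W\|_p\le C\lambda p$ for all $p\ge2$. Let $w=\E[W\mid x]$ and $\hat w=\E[\clip(W,1)\mid x]$. Then $\nu_y^i\propto qe^w$, $\|w\|_p\le C\lambda p$, and
\[
\|\hat w-w\|_2\le\|(|W|-1)_+\|_2\le\|W\|_\Lambda^{\Lambda/2}\le e^{-\Lambda}.
\]
Lemma~\ref{lem:reject} with $\beta=0$ bounds the error by $15e^{-\Lambda}$, which proves~\eqref{eq:inner}. Apply Theorem~\ref{thm:main}, with $\bar L/\alpha=\kappa d^{1/2}+s$.
\end{proof}

\begin{lemma}[Theorem 1 of~\cite{Guo}]\label{lem:guo}
Let $d\ge2$. Let $V\in C^2(\R^d)$ have an $L_V$-Lipschitz gradient, and let $\pi\propto e^{-V}$ satisfy LSI with constant $L_V/\kappa_V$. For each $\omega>0$ there is a constant $C_\omega$, depending only on $\omega$, with the following property. Given $x_0\in\R^d$ and $\delta\in(0,1/4)$, one can sample within total variation $\delta$ of $\pi$ using at most
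\[
C_\omega\kappa_V\big(d+\kappa_V+\delta^{-1}+\|\nabla V(x_0)\|^2/L_V\big)^\omega
\]
gradient queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
For $d=1$, use Theorem~\ref{thm:rej}. For $d\ge2$, apply Lemma~\ref{lem:guo} to $V=f_i+\|\cdot-y\|^2/(2\eta)$, with $L_V=3/(2\eta)$, $\kappa_V=3$, $x_0=\hat x$ and $\delta=e^{-\Lambda}$. If the left side of~\eqref{eq:mode} exceeds $\lambda$, return $y$ instead. This routine satisfies~\eqref{eq:inner}, with
\[
A\le\Lambda+1+3C_\omega(d+4+e^\Lambda)^\omega.
\]
We have $e^\Lambda\le e\,\Gamma^{C_0}$. Taking $\omega=\gamma/(2C_0)$ gives $\Lambda^CA\le C_\gamma\Gamma^\gamma$. Apply Theorem~\ref{thm:main}, with $\bar L/\alpha=\kappa+s$.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil144\epsilon^2n/s\rceil$ and $\theta=\min\{1,\sqrt{sk/n}\}$. Then $1\le k\le n$ and $\theta\ge12\epsilon$. The null instance has $f_i(x)=\alpha\|x\|^2/2$ for all $i$. For $S\subseteq[n]$ with $|S|=k$, define another instance by
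\[
f_i^S(x)=\frac\alpha2\|x\|^2-\frac nk\,\theta\sqrt\alpha\,x_1\one\{i\in S\}.
\]
Its gradient variance is at most $\alpha\theta^2n/k\le\sigma^2$, and its target is $\N(\theta e_1/\sqrt\alpha,I/\alpha)$. So all these instances satisfy the hypotheses. The two targets are at total variation distance $2\Phi(\theta/2)-1\ge\theta/3$, where $\Phi$ is the standard normal distribution function.

Let $N$ be the expected number of queries on the null instance. For a uniformly random $S$, the null run queries an index of $S$ with probability at most $Nk/n$. Fix an $S$ for which this bound holds. With shared randomness, the runs on the null instance and on $f^S$ coincide unless such an index is queried. Therefore
\[
\theta/3\le2\epsilon+Nk/n,\qquad\text{and so}\qquad
N\ge\frac{\theta n}{6k}=\frac16\min\Big\{\frac nk,\sqrt{\frac{sn}k}\Big\}.
\]
Finally, $n/k\ge\frac12\min\{n,s/(144\epsilon^2)\}$. This gives $N=\Omega(\min\{n,\sqrt{ns},s/\epsilon\})$.
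\end{proof}

\end{document}
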